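# A Short Proof that Outcome Ranks Respect Entailment in Acyclic CP-Nets

Claude

*Autonomous unpublished manuscript*

## Abstract

Laing, Thwaites, and Gosling assign a numerical rank to each outcome of an acyclic conditional preference network (CP-net) with finite domains and fully specified preference tables. Their main theorem says that, whenever the network entails a preference between two outcomes, the preferred outcome has the higher rank. We give a simpler proof. We split the rank into one part per variable and show that an improving flip lowers none of these parts. The only comparison of weights involves a single parent and a single child. The same argument recovers their lower bounds on rank differences. It also covers tables with indifference, under their assumption that switching between indifferent values of a parent does not alter the preferences over its children.

**Keywords:** CP-Nets, Outcome Ranks, Dominance Testing

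## 1 Introduction

A CP-net (Boutilier et al., 2004) records preferences one variable at a time. A diner might prefer fish to meat, and prefer white wine with fish but red wine with meat. Such statements tell us when a change to one variable, called a flip, improves an outcome. One outcome is entailed to be better than another when a chain of improving flips leads to it. The example also shows why these chains are awkward to reason about: improving the main course can spoil the choice of wine.

Laing et al. (2019) define a rank $r(o)$ for each outcome $o$ of an acyclic CP-net with finite domains and fully specified tables. Their main result (Theorem 1 in the arXiv version, whose numbering we follow) is that
$$N\vDash o\succ o' \implies r(o)>r(o').$$
They use it to order outcomes and to prune the search that answers a dominance query. This material also forms Chapter 2 of the thesis of Laing (2020).

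The earlier proofs of such statements that we know of share one strategy. Boutilier et al. (2001) ask that each variable *dominate its children*, meaning that the gain from improving it covers the combined loss at all of its children. Domshlak et al. (2003) construct penalties with this property by computing the weight of each variable from the weights of its children. Li et al. (2011) use a similar penalty for dominance testing. Laing et al. (2019) verify the same property for their ranks, which requires estimating a sum over children weighted by numbers of directed paths. They make this estimate for their Theorem 1, again for their Lemma 2, and again for CP-nets with indifference.

Our proof does not need this estimate. We give each variable a *cumulative rank*, equal to its own score plus the cumulative ranks of its parents. These quantities add up to $r$. When a parent is improved, each child inherits the parent's whole gain, which is enough to cover that child's loss. Thus, no cumulative rank ever falls. The children never have to be considered together, and the path counts play no part in the induction.

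We set out the definitions in §2 and prove the main theorem in §3. In §4, we recover the bound used for rank pruning, in a stronger form with one inequality per variable. In §5, we treat indifference, and §6 contains some closing remarks. The proofs of two supplementary results are in Appendix A. No result from earlier work is used in any proof.

## 2 Preliminaries

In this section, we recall CP-nets, following Boutilier et al. (2004), and the ranks of Laing et al. (2019).

### 2.1 CP-Nets

**Definition 1: CP-Net.** A *CP-net* $N$ has a finite set of variables $V$ and a directed graph on $V$, called its *structure*. Each $X\in V$ has a finite domain of size $n_X$ and a *conditional preference table* (CPT). This table has one row for each assignment to the parents $\mathrm{Pa}(X)$, and each row is an ordering of the domain of $X$.

Throughout, the structure is acyclic, so $V$ has a *topological order*, in which parents precede their children. Until §5, every row is a strict total order. We write $\mathrm{Ch}(X)$ for the children of $X$ and $\mathrm{Anc}(X)$ for its ancestors, which do not include $X$ itself.

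An *outcome* $o$ gives a value $o[X]$ to every variable $X$. Through the values of the parents, it selects one row of each CPT. An *improving flip* of $X$ replaces $o[X]$ by a value that is better in the selected row, and leaves all other variables as they are.

**Definition 2: Entailment.** We write $N\vDash o\succ o'$ if a non-empty sequence of improving flips leads from $o'$ to $o$.

### 2.2 Outcome Ranks

Suppose that $o[X]$ is the $k$th best value in the row selected by $o$. The *preference position*, *ancestral factor*, and *score* of $X$ are, respectively,
$$P_X(o)=\frac{n_X-k+1}{n_X},\qquad AF_X=\prod_{Y\in \mathrm{Anc}(X)}\frac1{n_Y},\qquad s_X(o)=AF_X\,P_X(o).$$
Let $d_X$ be the number of directed paths in the structure that start at $X$ and have at least one edge.

**Definition 3: Rank** (Laing et al., 2019). The *rank* of an outcome $o$ is
$$r(o)=\sum_{X\in V}(d_X+1)\,s_X(o).$$

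Laing et al. introduce $r(o)$ as the total weight of a root-to-leaf path in an event tree. The summands above are the edge weights on that path.

**Example 1.** Take binary variables $A,B,C,E$, with edges $A\to B$, $A\to C$, and $B\to C$, and the following CPTs.

| Variable | Preferences |
|---|---|
| $A$ | $a\succ\bar a$ |
| $B$ | $b\succ\bar b$ given $a$; $\ \bar b\succ b$ given $\bar a$ |
| $C$ | $c\succ\bar c$ given $ab$ or $\bar a\bar b$; $\ \bar c\succ c$ otherwise |
| $E$ | $e\succ\bar e$ |

The ancestral factors are $1,\frac12,\frac14,1$, and $r=4s_A+2s_B+s_C+s_E$.

## 3 Cumulative Ranks

In this section, we split the rank into parts and show that each part respects entailment.

**Definition 4: Cumulative Rank.** Working in topological order, define the *cumulative rank* of $o$ at $Z\in V$ by
$$r_Z(o)=s_Z(o)+\sum_{Y\in\mathrm{Pa}(Z)}r_Y(o). \tag{1}$$

Expanding the recursion, $r_Z$ contains one copy of $s_X$ for each directed path from $X$ to $Z$, where we count the path with no edges if $X=Z$. Exactly $d_X+1$ such paths start at $X$, so
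$$r(o)=\sum_{Z\in V}r_Z(o). \tag{2}$$

**Theorem 1.** Let $N$ be an acyclic CP-net whose CPT rows are strict total orders. If $N\vDash o\succ o'$, then $r_Z(o)\ge r_Z(o')$ for every $Z\in V$, and $r(o)>r(o')$.

**Proof:** Consider one improving flip, of a variable $X$. Let $\Delta$ denote the change it causes, and put $\varepsilon=AF_X/n_X>0$. We show, by induction in topological order, that $\Delta r_Z\ge0$ for all $Z$ and that $\Delta r_X\ge\varepsilon$. By the inductive hypothesis, we may drop any parent terms from (1) when bounding $\Delta r_Z$ from below.

- If $Z=X$, its value moves up at least one place in an unchanged row. Thus, $\Delta r_X\ge\Delta s_X\ge\varepsilon$.
- If $Z$ is a child of $X$, then $\mathrm{Anc}(Z)$ contains $X$ and all ancestors of $X$, so $s_Z$ always lies in $[0,AF_Z]\subseteq[0,\varepsilon]$. Thus, $\Delta r_Z\ge\Delta s_Z+\Delta r_X\ge-\varepsilon+\varepsilon=0$.
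- Otherwise, neither the value nor the row of $Z$ changes. Thus, $\Delta r_Z\ge\Delta s_Z=0$.

Hence, each flip on the way from $o'$ to $o$ lowers no $r_Z$ and, by (2), strictly raises $r$. $\blacksquare$

**Example 2.** For the CP-net of Example 1, we have
$$r_A=s_A,\qquad r_B=s_A+s_B,\qquad r_C=2s_A+s_B+s_C,\qquad r_E=s_E.$$
The improving flip $\bar a\bar bce\to a\bar bce$ lowers the scores of both children of $A$, taking the scores from $(\frac12,\frac12,\frac14,1)$ to $(1,\frac14,\frac18,1)$. However, the cumulative ranks go from $(\frac12,1,\frac74,1)$ to $(1,\frac54,\frac{19}8,1)$.

**Remark 1.** The shortest earlier route to $r(o)>r(o')$ that we know of combines Lemma 2 of Laing et al. (2019) with the one-flip calculation in the proof of their Corollary 3. That route rests on the inequality
$$(d_X+1)\frac{AF_X}{n_X}>\sum_{Y\in\mathrm{Ch}(X)}(d_Y+1)\,AF_Y\,\frac{n_Y-1}{n_Y}, \tag{3}$$
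which they prove using the identity $d_X=\sum_{Y\in\mathrm{Ch}(X)}(d_Y+1)$. Our proof uses neither statement, and we obtain (3) as a consequence in §4. The elementary facts about scores in our three cases, including $AF_Z\le AF_X/n_X$, do appear in their proof. Further, expanding (1) classifies paths by their last edge, just as their identity classifies paths by their first edge. Our contribution is the decomposition (2) into parts that are separately monotone.

## 4 Rank Pruning for Dominance Queries

Rank pruning uses a quantitative form of the main theorem. In this section, we show that this form also splits into one inequality per variable.

For $X,Z\in V$, let
$$\delta_Z(X)=\begin{cases}AF_X/n_X&\text{if } Z=X,\\ -AF_Z\,(n_Z-1)/n_Z&\text{if } Z\in\mathrm{Ch}(X),\\ 0&\text{otherwise.}\end{cases}$$
This is a lower bound on the change in $s_Z$ under an improving flip of $X$.

**Definition 5: Least Improvements.** The *least rank improvement* of $X$ (Laing et al., 2019) is
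$$L(X)=\sum_{Z\in V}(d_Z+1)\,\delta_Z(X),$$
which is the left side of (3) minus the right side. We define its part at $Z$ by the recursion
$$L_Z(X)=\delta_Z(X)+\sum_{Y\in\mathrm{Pa}(Z)}L_Y(X).$$

For outcomes $o$ and $o'$, we write $D=\{X\in V\mid o[X]\ne o'[X]\}$.

**Theorem 2.** Let $N$ be as in Theorem 1. For all $X,Z\in V$, we have $L_Z(X)\ge0$ and $\sum_{Z\in V}L_Z(X)=L(X)\ge AF_X/n_X$. Further, if $N\vDash o\succ o'$, then
$$r_Z(o)-r_Z(o')\ge\sum_{X\in D}L_Z(X)\qquad\text{for every } Z\in V. \tag{4}$$

The proof is in Appendix A. The first claim contains Lemma 2 of Laing et al. (2019), and the second gives their Corollary 3, as follows.

**Corollary 1.** Let $N$ be as in Theorem 1. If $N\vDash o\succ o'$, then
$$r(o)-r(o')\ge\sum_{X\in D}L(X)>0.$$

**Proof:** Sum (4) over $Z$ and apply (2). Every $L(X)$ is positive, and $D\neq\varnothing$ because $r(o)>r(o')$. $\blacksquare$

When searching for a sequence of improving flips that ends at $o$, we may discard any outcome $o'$ that violates (4). As the rank pruning inequality is the sum of the inequalities (4), this rule discards every outcome that rank pruning does. It can also discard others.

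**Example 3.** In Example 1, let $o=abc\bar e$ and $o'=\bar abce$, so $D=\{A,E\}$. Then
$$r(o)-r(o')=\tfrac{23}{4}-\tfrac{29}{8}=\tfrac{17}8,\qquad L(A)+L(E)=\tfrac{11}8+\tfrac12=\tfrac{15}8.$$
Thus, Corollary 1 does not rule out $N\vDash o\succ o'$. However, $r_E(o)=\frac12<1=r_E(o')$, so (4) does.

## 5 CP-Nets with Indifference

In this section, a row may be any total preorder. Suppose that the row of $X$ selected by $o$ has $m$ indifference classes, and that $o[X]$ is in the $k$th best class. Following Laing et al. (2019), we now set
$$P_X(o)=\frac{m-k+1}{m}.$$
The definitions of $s_X$, $r$, $r_Z$, and $L$ are otherwise unchanged. The resulting $r$ is their generalised rank $r_G$.

An *indifferent flip* replaces the value of one variable by another value in the same class. We write $N\vDash o\sim o'$ if a sequence of indifferent flips leads from $o'$ to $o$. We write $N\vDash o\succ o'$ if a sequence of improving or indifferent flips, at least one of them improving, leads from $o'$ to $o$. We make the same assumption as Laing et al., which is due to Boutilier et al. (2004).

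**(I)** An indifferent flip of a variable does not change the selected ordering for any of its children.

**Theorem 3.** Let $N$ be an acyclic CP-net whose CPT rows are total preorders satisfying (I). If $N\vDash o\sim o'$, then $r(o)=r(o')$. If $N\vDash o\succ o'$, then $r(o)>r(o')$.

**Proof:** By (I), an indifferent flip changes no score, and so does not change $r$. As $m\le n_X$, we still have $1/n_X\le P_X\le1$, and an improving flip of $X$ still raises $P_X$ by at least $1/n_X$. Thus, the three cases in the proof of Theorem 1 apply as written, and every improving flip strictly raises $r$. $\blacksquare$

This is Theorem 2 of Laing et al. (2019). We also obtain their Corollary 4.

**Corollary 2.** Let $N$ be as in Theorem 3. If $N\vDash o\succ o'$, then
$$r(o)-r(o')\ge\min_{X\in D}L(X)>0.$$

The proof is in Appendix A.

## 6 Discussion

We have shown that, for acyclic CP-nets, the outcome rank is a sum of cumulative ranks, none of which can be lowered by an improving flip. This proves the main theorem of Laing et al. (2019) in three one-line cases. The same cases give their rank difference bounds and, under (I), their extension to indifference.

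The proof uses one fact about each of the two weights in the rank. The path counts give (2), and the ancestral factors give $AF_Z\le AF_X/n_X$ along each edge $X\to Z$. Neither weight can simply be omitted. Without the ancestral factors, a variable with five values and one binary child could gain $\frac25$ from a flip while the child loses $\frac12$. Without the factors $d_X+1$, a binary variable with three binary children could gain $\frac12$ while the children lose $\frac34$.

The test (4) is stronger than rank pruning, but it checks $|V|$ inequalities rather than one. We have not investigated whether it answers dominance queries faster in practice.

## Appendix A. Proofs

**Proof of Theorem 2.** Fix $X$ and let $\varepsilon=AF_X/n_X$. The induction in the proof of Theorem 1 uses only the recursion (1) and three facts: $\Delta s_X\ge\varepsilon$, $\Delta s_Z\ge-\varepsilon$ for each child $Z$ of $X$, and $\Delta s_Z=0$ for all other $Z$. The numbers $\delta_Z(X)$ have the same three properties, and the numbers $L_Z(X)$ are obtained from them by the same recursion. Hence, $L_Z(X)\ge0$ for all $Z$, and $L_X(X)\ge\varepsilon$. Expanding the recursion, as for (2), gives
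$$L(X)=\sum_{Z\in V}L_Z(X)\ge\varepsilon.$$

Now consider an improving flip of $X$. It raises $P_X$ by at least $1/n_X$. It lowers the preference position of a child $Z$ by at most $(n_Z-1)/n_Z$, because $1/n_Z\le P_Z\le1$. It changes no other preference position. Thus, $\Delta s_Z\ge\delta_Z(X)$ for all $Z$. Comparing the two recursions in topological order, we obtain
$$\Delta r_Z\ge L_Z(X)\ge0\qquad\text{for every } Z\in V. \tag{5}$$
Any sequence of improving flips from $o'$ to $o$ flips each variable of $D$ at least once. Summing (5) along such a sequence gives (4). $\blacksquare$

**Proof of Corollary 2.** The derivation of (5) remains valid, as the bounds on preference positions that it uses were checked in the proof of Theorem 3. Summing (5) over $Z$, an improving flip of any variable $X$ raises $r$ by at least $L(X)>0$. Indifferent flips leave $r$ unchanged. It is therefore enough to show that, in a sequence witnessing $N\vDash o\succ o'$, some variable of $D$ receives an improving flip.

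Among the variables that receive an improving flip, let $X$ be the first in a topological order. The parents of $X$ receive only indifferent flips, so, by (I), the selected ordering for $X$ is the same throughout the sequence. In this ordering, the value of $X$ never gets worse, and it gets strictly better at least once. Hence, $o[X]\ne o'[X]$, that is, $X\in D$. $\blacksquare$
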